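\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Best Fixed Densifier for Binary Data:\\ A Square-Root Barrier for Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how regular one fixed isometry can make all binary data at once. The question comes from random subspace projection, which preserves distances only when their energy is spread over many features, and which Lim and Durrant proposed to precede by a fixed Householder reflection. We answer it for bounded integer data of any fixed density. Suppose that a fraction $\epsilon$ of the energy of each difference vector may be disregarded. For unrestricted binary data in dimension $d$, the best regularity constant is $O(1)$ above a threshold $\epsilon_*\approx 0.447$, jumps to $\Theta(\sqrt d)$ below it, and is $(4+o(1))d/\ln d$ at $\epsilon=0$. For small $\epsilon$ the factor in front of $\sqrt d$ is $e^{(2+o(1))/\epsilon}$. The threshold is attained by a product of commuting Householder reflections, which does strictly better than a uniformly random rotation. The other regimes are attained by explicit transforms that run in $O(d\log d)$ time. Consequently, after the best fixed isometry, random subspace needs $\Theta(\sqrt d)$ features to preserve a binary distance with small constant error and failure probability.
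\end{abstract}

\section{Introduction}
Random subspace (RS) \cite{ho} reduces dimension by keeping $k$ of the $d$ features, chosen at random. Lim and Durrant \cite{lim} showed that it has a Johnson--Lindenstrauss-type guarantee whose strength depends on a regularity constant $c\in[1,d]$, the ratio of the largest squared entry of a vector to the average one. They observed that $c$ depends on the representation of the data, and they lowered it for sparse binary data with one fixed reflection. Their gain is large at a particular density and small for very sparse data. This invites a question which, as far as we know, has not been studied: \emph{which fixed isometry is the best densifier for binary data, and how good is it?}

For real data there is nothing to ask, since any orthogonal matrix sends its own first row to a coordinate vector. One might expect binary data to be almost as bad, because their differences include the sign pattern of every row. We show that this expectation is wrong. There is an explicit orthogonal matrix which spreads $99\%$ of the energy of every such difference over $\Omega(\sqrt d)$ coordinates, and no orthogonal matrix improves on the order $\sqrt d$. If we settle for $55\%$ of the energy then it can be spread over $\Omega(d)$ coordinates, while for $56\%$ the limit is again of order $\sqrt d$. We locate this threshold exactly for every range of integer values and every fixed density, and we show that padding the data by a constant factor moves it without removing it. We also determine, with the sharp constant, the price of letting the disregarded energy tend to zero. Finally we translate these results into upper and lower bounds for RS.

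\section{Background and Motivation}
We first recall how regularity enters the analysis of RS, and then review the known ways of obtaining it.

Throughout, an integer $M\ge1$ and a density $\rho\in(0,1]$ are fixed, $d$ is large, and $s:=\lfloor\rho d\rfloor$. Implied constants may depend on all fixed parameters. The observations $X_1,\dots,X_N$ lie in $\{0,\dots,M\}^d$, and any two differ in at most $s$ features. Their nonzero differences therefore lie in
\[
\D:=\{x\in\mathbb{Z}^d\setminus\{0\}:\ \|x\|_\infty\le M,\ |\mathrm{supp}\,x|\le s\}.
\]
Unrestricted binary data have $M=\rho=1$. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Random Subspace and Regularity}
Let $P$ be the projection onto $k$ coordinates sampled uniformly without replacement. The regularity constant of $y\in\R^d\setminus\{0\}$ is $d\|y\|_\infty^2/\|y\|^2$. The argument of \cite{lim} shows that if all differences $X_i-X_j$ have regularity at most $c$, then $\sqrt{d/k}\,P$ preserves all squared distances within a factor $1\pm\epsilon$, with probability $1-\delta$, once $k\ge \frac{c^2}{2\epsilon^2}\ln\frac{N^2}{\delta}$. (The hypothesis is stated there for the points, but the proof applies it to their differences.)

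A few large entries carrying little energy should not be allowed to dominate the picture. For $0\le\epsilon<1$ we therefore define the \emph{$\epsilon$-regularity constant}
\[
c_\epsilon(y):=\min\Big\{c\ge0:\ \sum_{i:\ y_i^2>c\|y\|^2/d}y_i^2\le\epsilon\|y\|^2\Big\}.
\]
We call $\epsilon$ the \emph{loss}. The constant of \cite{lim} is $c_0$.

\subsection{Densifying Transforms}
Earlier methods obtain regularity from one of four resources.

\emph{Randomness.} A randomized Hadamard transform makes any given vector regular with high probability \cite{ailon}; see \cite{benbasat} for recent refinements. No single draw works for all of $\D$. When $\rho=1$, a multiple of each row of the transform belongs to $\D$.

\emph{Knowledge of the data.} Ryutin \cite{ryutin} recently proved that unit vectors whose Gram matrix has operator norm $L$ can be rotated so that $c_0=O(\log 2L)$. For the normalized vectors of $\D$ this norm is exponential in $d$, and the bound becomes $O(d)$.

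\emph{Extra dimensions.} Isometries from $\R^d$ into $\R^{\lambda d}$, $\lambda>1$, can spread all real vectors at once \cite{kashin}. The net argument of Lyubarskii and Vershynin \cite[Theorem 4.1]{lv} gives $c_\epsilon=O(1)$ for any $\epsilon>1/\lambda$. This is optimal for real data, and says nothing when $\lambda=1$. Indyk \cite{indyk} spreads real vectors explicitly over about $\sqrt d$ coordinates by concatenating mutually unbiased bases, which also multiplies the dimension.

\emph{Sparsity.} The usual proof of the uniform uncertainty principle \cite{ct} shows that one random rotation gives $c_\epsilon=O(1)$ for all $\rho d$-sparse vectors, provided $\epsilon$ exceeds a constant multiple of $\rho\ln(e/\rho)$.

\subsection{Motivation}
The reflection of \cite{lim} is fixed before the data are seen and keeps the dimension. Among all such transforms, the best guarantee is
\[
c^*_\epsilon:=\inf_{U\in O(d)}\ \max_{x\in\D}\ c_\epsilon(Ux).
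\]
For fixed $\rho$ and small $\epsilon$, none of the results above improves on the trivial order $d$. The remaining resource is that the data are integers. It is known from spectral graph theory that a unit vector with entries proportional to $i^{-1/2}$ has correlation only $O(1/\sqrt{\ln d})$ with every normalized $0/1$ vector, and that this order is extremal \cite{bn,bl}. We will need a whole orthonormal basis in which every sparse combination of basis vectors is similarly far from the integer vectors.

\section{Theory}
Our two main theorems describe how much energy the best densifier must leave on $t$ coordinates. For an isometry $U$ put
\[
m(U,t):=\max_{x\in\D}\ \max_{|T|=t}\ \frac{\sum_{i\in T}(Ux)_i^2}{\|x\|^2},
\qquad m^*(t):=\min_{U\in O(d)}m(U,t).
\]
Both are nondecreasing in $t$. With $g$ a standard normal variable, define
\[
\gamma:=\sup_f\frac{(\E[g f(g)])^2}{\E[f(g)^2]},\qquad
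\epsilon_*:=\frac{\gamma}{1+\gamma},\qquad
A:=\sum_{l=1}^M\frac{4}{2l-1}.
\]
The supremum is over step functions $f:\R\to\{-M,\dots,M\}$ with finitely many jumps and $0<\pr\{f(g)\ne0\}\le\rho$. For $\rho=1$, the number $1-\gamma$ is the mean squared error of the best symmetric uniform quantizer of $g$ with $2M+1$ levels \cite{max}.

The upper bounds below are proved in Section \ref{sec:con}. The lower bounds and the corollaries are proved in the Appendix.

\begin{theorem}[Plateau Bound]\label{thm:plateau}
For every $\eta>0$ there is $\Lambda$ such that
\[
|m^*(t)-\epsilon_*|\le\eta\qquad\text{whenever}\quad \Lambda\sqrt d\le t\le d/\Lambda .
\]
If $\lambda\ge1$ is fixed and $U$ ranges over isometries $\R^d\to\R^{\lceil\lambda d\rceil}$, the same holds with $\gamma/(\lambda+\gamma)$ in place of $\epsilon_*$.
\end{theorem}

\begin{theorem}[Logarithmic Bound]\label{thm:log}
As $d/t^2\to\infty$, uniformly in $t\ge1$,
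\[
m^*(t)=\frac{A+o(1)}{\ln(d/t^2)} .
\]
\end{theorem}

Together they answer our question.

\begin{corollary}[Best Regularity Constant]\label{cor:reg}
Fix $\eta>0$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $\epsilon\in(\epsilon_*,1)$, $c_\epsilon^*=O(1)$.
\item[(ii)] For fixed $\epsilon\in(0,\epsilon_*)$, $c_\epsilon^*=\Theta(\sqrt d)$.
\item[(iii)] If $\epsilon\to0$ and $\epsilon\ge(A+\eta)/\ln d$, then $c_\epsilon^*=\sqrt d\,\exp\big(\frac{A+o(1)}{2\epsilon}\big)$.
\item[(iv)] If $0\le\epsilon\le(A-\eta)/\ln d$, then $c_\epsilon^*=(A+o(1))\,d/\ln d$.
\end{enumerate}
For isometries into $\R^{\lceil\lambda d\rceil}$, (i) and (ii) hold with threshold $\gamma/(\lambda+\gamma)$.
\end{corollary}

For RS we obtain the following. Here $\|y\|_{(r)}$ denotes the norm of $y$ after its $r$ entries of largest magnitude are deleted.

\begin{corollary}[Random Subspace]\label{cor:rs}\leavevmode
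\begin{enumerate}
\item[(i)] Fix $\epsilon,\delta>0$ with $\epsilon+\delta<\epsilon_*$. The least $k$ for which some $U\in O(d)$ satisfies
\[
\pr\Big\{\Big|\tfrac dk\|PUx\|^2-\|x\|^2\Big|>\epsilon\|x\|^2\Big\}\le\delta\qquad\text{for each }x\in\D
\]
is $\Theta(\sqrt d)$.
\item[(ii)] Let $U\in O(d)$ have $m(U,t)\le\epsilon$, let $0<\eta\le\frac12$, and suppose that $\frac{12d}{t\eta^2}\ln\frac{4N^2}{\delta}\le k\le d$. Put $r=\lfloor kt/(2d)\rfloor$. With probability at least $1-\delta$, all differences $x=X_i-X_j$ satisfy
\[
(1-\epsilon-\eta)\|x\|^2\le\tfrac dk\|PUx\|_{(r)}^2\le(1+\eta)\|x\|^2 .
\]
\item[(iii)] Let $\rho=1$. For every $U\in O(d)$ there is a set of at most $2d$ observations on which, for every $k$ and every draw of $P$, the map $\sqrt{d/k}\,PU$ multiplies some squared distance by at least $(A-o(1))\,d/(k\ln d)$.
\end{enumerate}
\end{corollary}

\emph{Comment on Corollary \ref{cor:rs}.} By (ii), $O(\sqrt d\log N)$ features preserve all distances to any fixed accuracy, and $O(\log N)$ features suffice for any fixed loss above $\epsilon_*$. The sketch is linear, and the trimming is done only when a distance is read from it. By (iii), trimming cannot be omitted unless $k=\Omega(d/\ln d)$. The lower bound in (i) uses only the lower tail, so trimming does not evade it.

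\subsection{Discussion of Bounds}
The square root comes from a conflict between columns and rows. Two observations may differ in one feature, so every column of $U$ must be spread over at least $t$ entries. A signed sum of many more than $d/t$ random rows then looks Gaussian in every coordinate, and rounding it gives an integer vector that correlates with it. Hence $t$ cannot be much larger than $d/t$.

The value of $\epsilon_*$ is a compromise between these two tests. If each column keeps energy $b^2$ in a spike, then sparse differences lose $b^2$ and dense differences lose $(1-b^2)\gamma$. A vector with bounded integer entries cannot exploit both weaknesses at once, so the best choice makes them equal.

A uniformly random rotation has $b=0$ and is therefore not optimal. Its first row is a normalized Gaussian vector, and rounding that row shows $m(U,1)\ge\gamma-o(1)$ with high probability. For $\epsilon_*<\epsilon<\gamma$ its worst $\epsilon$-regularity constant is thus of order $d$, while the optimum is bounded. Table \ref{tab} shows that the gap is wide. For 8-bit data a random rotation is guaranteed to spread almost none of the energy, whereas the best densifier spreads half.

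\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Data & $M$ & $\rho$ & $\gamma$ & $\epsilon_*$ & $A$\\ \hline
Binary, at most $1\%$ ones & 1 & 0.02 & 0.142 & 0.124 & 4\\ \hline
Binary, at most $10\%$ ones & 1 & 0.2 & 0.616 & 0.381 & 4\\ \hline
Binary, unrestricted & 1 & 1 & 0.810 & 0.447 & 4\\ \hline
8-bit greyscale & 255 & 1 & 1.000 & 0.500 & 15.0\\ \hline
\end{tabular}
\caption{Rounded values of the constants in the bounds.}
\label{tab}
\end{table}

These are worst-case asymptotic results, and Corollary \ref{cor:reg}(iii) shows that high accuracy is very expensive for any fixed transform. When a transform can be drawn at random independently of the data, that remains far more efficient.

\section{Construction of Optimal Densifiers}\label{sec:con}
We now build the two families of transforms that attain our bounds. Define
\[
\|w\|_\D:=\max_{x\in\D}\frac{\langle x,w\rangle}{\|x\|},\qquad w\in\R^d .
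\]
This is a norm, and $\|w\|_\D\le\|w\|$. Exchanging two maxima gives
\begin{equation}\label{eq:dual}
\sqrt{m(U,t)}=\max\{\|U^Tz\|_\D:\ \|z\|=1,\ |\mathrm{supp}\,z|\le t\}.
\end{equation}

\subsection{Reaching the threshold with Householder reflections}
Fix $\lambda\ge1$ and put $D=\lceil\lambda d\rceil$; the main case is $D=d$. Let $\Pi$ be the orthogonal projection onto a uniformly random $r$-dimensional subspace of $\R^D$, where $1\le r\le D/2$. Then $H:=I-2\Pi$ is a product of $r$ commuting Householder reflections. Let $U$ consist of the first $d$ columns of $H$, and put $b:=1-2r/D$.

\begin{theorem}[Densification by Reflections]\label{thm:refl}
For every $\eta\in(0,1)$ there is $\kappa>0$ such that, with probability tending to $1$ uniformly in $r$,
\[
\sqrt{m(U,\lfloor\kappa d\rfloor)}\le\max\Big\{b,\ \sqrt{(1-b^2)\gamma/\lambda}\Big\}+\eta .
\]
\end{theorem}

\begin{proof}
For a vector of $\R^D$, let $\|\cdot\|_\D$ refer to its first $d$ coordinates, so that $\|U^Tz\|_\D=\|Hz\|_\D$. Put $t=\lfloor\kappa d\rfloor$ and fix a unit vector $z$ with at most $t$ nonzero entries. We first estimate $\E\|Hz\|_\D$.

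The law of $Hz$ is invariant under orthogonal maps fixing $z$. Hence $Hz=b'z+\sqrt{1-b'^2}\,\omega$, where $b'=1-2\|\Pi z\|^2$ and $\omega$ is an independent uniform unit vector in $z^\perp$. Since $\|\Pi z\|^2$ has the $\mathrm{Beta}(r/2,(D-r)/2)$ law, $b'$ has mean $b$ and variance $O(1/D)$. Realize $\omega$ as the normalized projection onto $z^\perp$ of a standard Gaussian vector $\mathbf g\in\R^D$. Then $\E\|\omega-\mathbf g/\sqrt D\|=O(D^{-1/2})$, so uniformly in $z$ and $r$,
\begin{equation}\label{eq:couple}
\E\|Hz\|_\D\le\E\Big\|bz+\sqrt{1-b^2}\,\mathbf g/\sqrt D\Big\|_\D+o(1).
\end{equation}

Let $x\in\D$. If $x$ has at most $\sqrt\kappa\,d$ nonzero entries, two applications of Cauchy--Schwarz give
\[
\frac{\langle x,\mathbf g\rangle}{\|x\|\sqrt D}\le\Big(\frac{\sqrt\kappa}{d}\sum_{j\le d}g_j^4\Big)^{1/4}.
\]
The right side does not depend on $x$ and has mean at most $(3\sqrt\kappa)^{1/4}$. In this case we bound $\langle x,z\rangle$ simply by $\|x\|$.

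Otherwise $\|x\|^2>\sqrt\kappa\,d$, and so $\langle x,z\rangle\le M\sqrt t\le M\kappa^{1/4}\|x\|$. Let $\Phi$ be the normal distribution function, and let $W$ be the $L^2(0,1)$ distance between $\Phi^{-1}$ and the empirical quantile function of $g_1,\dots,g_d$. The empirical law converges to the normal law together with its second moment, so $W\to0$ in probability. As $\E W^2\le4$, also $\E W\to0$. Relabel the coordinates so that $g_1\le\dots\le g_d$, and define $f(y)=x_j$ when $(j-1)/d<\Phi(y)\le j/d$. This $f$ is admissible in the definition of $\gamma$, and $\E[f(g)^2]=\|x\|^2/d$. Therefore
\[
\frac{\langle x,\mathbf g\rangle}{d}\le\int_0^1 f(\Phi^{-1}(u))\,\Phi^{-1}(u)\,du+W\frac{\|x\|}{\sqrt d}\le(\sqrt\gamma+W)\frac{\|x\|}{\sqrt d}.
\]
Combining the two cases with \eqref{eq:couple},
\[
\E\|Hz\|_\D\le\max\Big\{b,\sqrt{(1-b^2)\gamma/\lambda}\Big\}+(3\sqrt\kappa)^{1/4}+M\kappa^{1/4}+o(1).
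\]
For small $\kappa$ and large $d$ the last three terms total at most $\eta/3$.

We finish with a net argument, as in \cite{lv}. Write $H=O^TH_0O$, with $H_0$ a fixed diagonal sign matrix and $O$ uniform in $SO(D)$. Then $\|Hz\|_\D$ is a $2$-Lipschitz function of $O$. By Lemma \ref{lem:so} it exceeds its mean by $\eta/3$ with probability at most $\exp(-(D-2)\eta^2/864)$. The set of $t$-sparse unit vectors contains an $\eta/3$-net of size at most $\binom Dt(9/\eta)^t\le(9eD/(\eta t))^t$. For small $\kappa$ this is at most $\exp(D\eta^2/1000)$. A union bound and \eqref{eq:dual} complete the proof.
\end{proof}

Letting $b^2\to\gamma/(\lambda+\gamma)$ proves the upper bound in Theorem \ref{thm:plateau}.

\emph{Comments on Theorem \ref{thm:refl}.} The number of reflections is also optimal. Take $\lambda=1$ and fix $\epsilon\in(\epsilon_*,1)$. For any small $\eta>0$, the theorem gives $c_\epsilon=O(1)$ on $U\D$ with $\lceil(1-\sqrt\epsilon+\eta)d/2\rceil$ reflections. Conversely, any product $U$ of $r$ reflections fixes a subspace of dimension $d-r$ pointwise, so its trace is at least $d-2r$ and some $U_{jj}\ge1-2r/d$. If $r<(1-\sqrt\epsilon)d/2$, this forces $c_\epsilon(Ue_j)>\epsilon d$. Thus the best constant drops from order $d$ to order $1$ as $r/d$ crosses $(1-\sqrt\epsilon)/2$. In particular, the small gain reported in \cite{lim} for very sparse data cannot be repaired by a better choice of one fixed reflection, or of $o(d)$ of them.

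\subsection{An explicit fast densifier}
Below the threshold we use two stages. The first acts within small blocks of features and ensures that no one output carries much of the energy of its block. It is a sum of anticommuting matrices, arranged in the pattern of Jordan and Wigner \cite{jw}.

\begin{lemma}\label{lem:V}
For $K=2^\ell$ there is an explicit $V\in O(K)$, which can be applied in $O(K\log K)$ operations, such that as $K\to\infty$
\[
\|Vx\|_\infty^2\le\frac{A+o(1)}{\ln K}\,\|x\|^2\qquad\text{for all }x\in\{-M,\dots,M\}^K .
\]
\end{lemma}

\begin{proof}
Put
\[
G=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
E_j=G^{\otimes(j-1)}\otimes J\otimes I_2^{\otimes(L-j)}
\]
for $1\le j\le L$. Each $E_j$ is skew-symmetric with $E_j^2=-I$. Distinct $E_j$ anticommute because $GJ=-JG$. Hence $S_L:=\sum_jE_j$ satisfies $S_L^TS_L=LI$.

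Index rows and columns by $\{0,1\}^L$. An entry of $E_j$ is nonzero exactly when $j$ is the last position in which its two indices differ, so the $E_j$ have disjoint supports. Thus each row of $S_L/\sqrt L$ has, for each $j$, exactly $2^{j-1}$ entries with square $2^{-(j-1)}/L$, and its remaining entry is zero.

This profile already gives the right order. To get the sharp constant we smooth it. Fix an integer $\nu\ge1$ and let $Q$ be a plane rotation through an angle $\phi$ with $\tan^2\phi=2^{-1/\nu}$. A $\mathrm{Binomial}(\ell_0,\sin^2\phi)$ variable $B$ becomes uniform modulo $\nu$ as $\ell_0\to\infty$. Choose $\ell_0=\ell_0(\nu)$ so that each residue has probability at most $(1+1/\nu)/\nu$, and set
\[
L=\ell-\ell_0,\qquad V=L^{-1/2}S_L\otimes Q^{\otimes\ell_0}.
\]
Let $u$ be a row of $V$, and draw an index $I$ with probability $u_I^2$. Then
\[
u_I^2=L^{-1}(\cos\phi)^{2\ell_0}\,2^{-Y/\nu},\qquad Y=\nu(j-1)+B,
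\]
where $j$ is uniform on $\{1,\dots,L\}$ and independent of $B$. Each value of $Y$ has probability at most $(1+1/\nu)/(\nu L)$. Summing a geometric series, for every $\theta>0$,
\[
\#\{i:u_i^2\ge\theta\}=\E\big[u_I^{-2}\,\mathbf 1\{u_I^2\ge\theta\}\big]\le\frac\beta\theta,
\qquad\beta:=\frac{1+1/\nu}{L\nu(1-2^{-1/\nu})}.
\]
So the $i$-th largest magnitude in $u$ is at most $\sqrt{\beta/i}$, and any $n$ magnitudes sum to at most $2\sqrt{\beta n}$.

Given $x$, let $n_l$ count its entries of magnitude at least $l$. Then $\|x\|^2=\sum_l(2l-1)n_l$, and Cauchy--Schwarz gives
\[
|\langle u,x\rangle|\le\sum_{l=1}^M2\sqrt{\beta n_l}\le\sqrt{A\beta}\,\|x\|.
\]
Let $\nu\to\infty$ so slowly that $\ell_0=o(\ell)$. Then $\beta=(1+o(1))/\ln K$. The running time follows from the recursion $S_L=J\otimes I+G\otimes S_{L-1}$ and the tensor form of $V$.
\end{proof}

The second stage mixes the outputs of different blocks along polynomial curves. Curves with small intersections are the designs of Nisan and Wigderson \cite{nw}. Flat transforms along the lines of a net were used by Wocjan and Beth \cite{wb} to construct unbiased bases, and our treatment of cross terms is the coherence argument used in \cite{indyk}. Here Lemma \ref{lem:V} takes the place of the extra dimensions needed there.

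\begin{theorem}[Fast Densification]\label{thm:fast}
Let $R:=d/t^2\to\infty$. There is an explicit $U\in O(d)$, depending only on $d$ and $t$, with $m(U,t)\le(A+o(1))/\ln R$. Once its tables are stored, $U$ can be applied in $O(d\log d)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $K=2^\ell$ be the largest power of two not exceeding $R/\ln^4R$, so that $\ln K=(1+o(1))\ln R$. Split the features into $n=\lfloor d/K\rfloor$ blocks of size $K$ and fewer than $K$ spare features. Choose a prime $q\in[\sqrt n,2\sqrt n]$, and label the blocks by the first $n$ points $p=(u,v)$ of $\mathbb F_q^2$ in lexicographic order. Label positions within a block by $a\in\{0,1\}^\ell$.

For each $a$ and each $\alpha\in\mathbb F_q$, form the group of coordinates
\[
\Gamma_{a,\alpha}=\Big\{(p,a):\ p=(u,v)\text{ is a block and }v=\alpha+\sum_{i=1}^\ell a_iu^i\Big\}.
\]
Add the spare features to distinct groups. The groups now partition all $d$ coordinates and have two properties:
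\begin{itemize}
\item Each has size at least $h:=\lfloor n/q\rfloor$, and $h\ge\frac14t\ln^2R$ for large $R$.
\item Two distinct groups meet at most $\ell$ common blocks, since a nonzero polynomial of degree at most $\ell$ has at most $\ell$ roots.
\end{itemize}

The transform $U$ first applies $V$ to every block, leaving the spare features alone. It then applies to every group the Hartley matrix of the appropriate order $h'$. This is the orthogonal matrix with entries $(\cos(2\pi ij/h')+\sin(2\pi ij/h'))/\sqrt{h'}$, which have magnitude at most $\sqrt{2/h}$. By Lemma \ref{lem:V} and the fast Fourier transform, both stages take $O(d\log d)$ operations.

Let $z$ be a $t$-sparse unit vector, so that $\|z\|_1^2\le t$. Let $w$ be its image under the transpose of the second stage. Then $\|w\|=1$, and on a group $\Gamma$ every entry of $w$ has magnitude at most $\sqrt{2/h}\,\|z_\Gamma\|_1$. The spare coordinates of $w$ therefore have squared norm at most $2t/h$. Expanding the square and using the second property of the groups,
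\[
\sum_p\Big(\sum_a|w_{p,a}|\Big)^2\le\|w\|^2+\frac{2\ell}h\sum_{\Gamma\ne\Gamma'}\|z_\Gamma\|_1\|z_{\Gamma'}\|_1\le1+\frac{2\ell t}h .
\]
Now let $x\in\D$ have blocks $x_p$. Lemma \ref{lem:V} gives $\|Vx_p\|_\infty\le\mu\|x_p\|$ with $\mu^2=(A+o(1))/\ln R$. Hence
\begin{align*}
|\langle z,Ux\rangle|
&\le\mu\sum_p\|x_p\|\sum_a|w_{p,a}|+\sqrt{2t/h}\,\|x\|\\
&\le\Big(\mu\sqrt{1+2\ell t/h}+\sqrt{2t/h}\Big)\|x\|.
\end{align*}
Both $\ell t/h$ and $\sqrt{t/h}$ are $O(1/\ln R)$, so the bracket is $(1+o(1))\mu$. The theorem follows from \eqref{eq:dual}.
\end{proof}

This proves the upper bound in Theorem \ref{thm:log}. Since $U$ does not depend on $M$ or $\rho$, it is asymptotically optimal for all of them simultaneously.

\section{Conclusions and Future Work}
We determined how regular a fixed isometry can make bounded integer data. Integrality alone lowers the regularity constant from order $d$ to order $\sqrt d$ at any fixed loss, and to order $1$ once the loss exceeds $\gamma/(1+\gamma)$. Below that threshold no isometry improves on $\sqrt d$.

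Three questions remain. We do not know the order of $c^*_\epsilon$ at $\epsilon=\epsilon_*$, or the limiting value of $m^*(t)$ when $t$ is a constant multiple of $\sqrt d$. Also, the densifier of Theorem \ref{thm:refl} is found by a random draw and costs $O(d^2)$ to apply, and it would be useful to have an explicit or fast transform with the same threshold.

\appendix
\section{Proofs of Bounds}
We use two known concentration results. The first is Bernstein's inequality, which carries over to sampling without replacement by \cite[Theorem 4]{hoeffding}.

\begin{lemma}[Hoeffding, 1963; see also \cite{bm}]\label{lem:bern}
Let $S$ be the total of a simple random sample without replacement from a finite population with values in $[0,B]$, and suppose $\E S\le1$. Then $\mathrm{Var}\,S\le B$, and for $0<\eta\le1$,
\[
\pr\{|S-\E S|\ge\eta\}\le2\exp\big(-\eta^2/(3B)\big).
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.17]{meckes}}]\label{lem:so}
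If $F$ is $L$-Lipschitz on $SO(D)$ in the Frobenius norm and $O$ is uniform in $SO(D)$, then for $\eta>0$,
\[
\pr\{F(O)\ge\E F(O)+\eta\}\le\exp\big(-(D-2)\eta^2/(24L^2)\big).
\]
\end{lemma}

We also need a converse to Lemma \ref{lem:V}: a vector that is far from $\D$ must spread its energy over many orders of magnitude. This is the logarithmic estimate of \cite{bn,bl}, in a form with the sharp constant for each $M$.

\begin{lemma}\label{lem:range}
Let $\|v\|_\D^2\le m$ and $0<\tau_1\le\tau_2$. Let $S$ be a set of at most $s$ indices on which $\tau_1<|v_j|\le\tau_2$. Then
\[
\sum_{j\in S}v_j^2\le m\Big(2M+\frac1A\ln\frac{\tau_2^2}{\tau_1^2}\Big).
\]
\end{lemma}

\begin{proof}
For $\tau>0$ put
\[
\Psi(\tau)=\sum_{j\in S}\max_{l\in\{0,\dots,M\}}\big(l|v_j|-l^2\tau\big)=\sum_{j\in S}\sum_{l=1}^M\big(|v_j|-(2l-1)\tau\big)_+ .
\]
The second expression shows that $\int_0^\infty\Psi=\frac A8\sum_{j\in S}v_j^2$ and that $\Psi$ vanishes beyond $\tau_2$. The first shows that, for some $x\in\D\cup\{0\}$,
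\[
\Psi(\tau)=\langle x,v\rangle-\tau\|x\|^2\le\sqrt m\,\|x\|-\tau\|x\|^2\le\frac m{4\tau}.
\]
Testing $v$ against its signs on $S$ gives $\tau_1|S|\le\sum_S|v_j|\le\sqrt{m|S|}$. Hence $\sum_S|v_j|\le m/\tau_1$, and so $\Psi\le Mm/\tau_1$ everywhere. Splitting the integral at $\tau_1$,
\[
\frac A8\sum_{j\in S}v_j^2\le Mm+\frac m4\ln\frac{\tau_2}{\tau_1}.
\]
The claim follows since $A\ge4$.
\end{proof}

\subsection{A Random Test Vector}
Both lower bounds use the same test. Let $U$ be a $D\times d$ matrix with orthonormal columns and put $m=m(U,t)$. Call an entry \emph{large} if $U_{ij}^2>1/t$. A column has fewer than $t$ large entries, and $e_j\in\D$, so
\begin{equation}\label{eq:large}
\text{the large entries of each column have total square at most }m.
\end{equation}

Take independent uniform row indices $I_1,\dots,I_t$ and independent uniform signs $\xi_1,\dots,\xi_t$. Set $z=\sum_n\xi_ne_{I_n}$ and $w=U^Tz$. The vector $z$ is $t$-sparse, so by \eqref{eq:dual},
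\begin{equation}\label{eq:test}
\|w\|_\D\le\sqrt m\,\|z\|,\qquad\|w\|\le\|z\|,\qquad\E\|z\|^2=t .
\end{equation}
Given a cutoff $\tau$, let $U'$ be obtained from $U$ by replacing the entries of magnitude above $\tau$ with zeros. Put $w'=U'^Tz$, and let $\sigma_j$ be the norm of column $j$ of $U'$. For fixed $j$ and given the $I_n$, the sums $w'_j$ and $w_j-w'_j$ involve disjoint sets of signs. Hence
\begin{equation}\label{eq:cond}
\E[w_j\mid w_j']=w_j',\qquad\text{and also}\qquad\E[w_j'w_{j'}']=\frac tD\,(U'^TU')_{jj'} .
\end{equation}

\subsection{Proof of Plateau Bound}
Only the lower bound remains. It suffices to take any sequence with $d\to\infty$, $D=\lceil\lambda d\rceil$, $t/\sqrt d\to\infty$ and $m\to m_\infty<1$, and to show that $m_\infty\ge\gamma/(\lambda+\gamma)$. By monotonicity in $t$ we may assume $t\le d^{2/3}$.

Use the cutoff $\tau=t^{-1/2}$. By \eqref{eq:large}, $\sigma_j^2\ge1-m$ for every $j$. The variable
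\[
Z_j:=\sqrt{D/t}\;w_j'/\sigma_j
\]
has variance $1$. It is a sum of independent centred terms bounded by $\sqrt D/(t\sigma_j)$, which tends to zero uniformly in $j$. By Lindeberg's theorem, $Z_j$ converges in law to $g$ along every sequence of indices $j$.

Most pairs are also asymptotically independent. A large entry satisfies $|U_{ij}|\le\sqrt t\,U_{ij}^2$, so every row and column of $U-U'$ has $\ell_1$ norm at most $\sqrt t$. Thus $\|U'\|_{\mathrm{op}}\le1+\sqrt t$, and
\[
\|U'^TU'\|_F^2\le(1+\sqrt t)^2d=o(d^2).
\]
By \eqref{eq:cond}, the covariance of $Z_j$ and $Z_{j'}$ tends to zero uniformly outside a set of $o(d^2)$ pairs. Along every sequence of the remaining pairs, the two-dimensional Lindeberg theorem gives convergence to two independent standard normal variables.

Fix a step function $f$ as in the definition of $\gamma$, with $\pr\{f(g)\ne0\}<\rho$ and $\E[gf(g)]>0$. Put $x_j=f(Z_j)$. Since $f$ is bounded and has finitely many jumps, and $\E Z_j^2=1$, we have uniformly in $j$
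\[
\E x_j^2\to\E[f(g)^2],\quad\E[x_jZ_j]\to\E[gf(g)],\quad\pr\{x_j\ne0\}\to\pr\{f(g)\ne0\}.
\]
The asymptotic independence of most pairs shows that $|\mathrm{supp}\,x|$ has variance $o(d^2)$. By Chebyshev's inequality, $x\in\D$ with probability $1-o(1)$.

On that event $\langle x,w\rangle\le\sqrt m\,\|x\|\|z\|$, and in any case $\langle x,w\rangle\le M\sqrt d\,\|z\|$. So \eqref{eq:test} and Cauchy--Schwarz give
\[
\E\langle x,w\rangle\le\sqrt{dt}\,\Big(\sqrt{m\,\E[f(g)^2]}+o(1)\Big).
\]
On the other hand $x_j$ is a function of $w_j'$, so by \eqref{eq:cond}
\[
\E\langle x,w\rangle=\sqrt{\frac tD}\sum_j\sigma_j\,\E[x_jZ_j]\ge\sqrt{dt}\,\Big(\sqrt{\frac{1-m}\lambda}\;\E[gf(g)]-o(1)\Big).
\]
Comparing the two, $\lambda m_\infty/(1-m_\infty)\ge(\E[gf(g)])^2/\E[f(g)^2]$. The supremum over our functions $f$ is still $\gamma$, because a support can be shrunk slightly and $f$ can be replaced by $-f$. Hence $m_\infty\ge\gamma/(\lambda+\gamma)$. \qed

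\subsection{Proof of Logarithmic Bound}
Again only the lower bound remains. Let $D=d$, and let $R=d/t^2$ be large enough that $t^2\le s$. Call an entry \emph{small} if $U_{ij}^2\le t/s$, and \emph{medium} if $t/s<U_{ij}^2\le1/t$. We bound the total square of the entries of each kind.

The large entries contribute at most $dm$, by \eqref{eq:large}. Each row $v$ has $\|v\|_\D^2\le m$ and fewer than $s$ medium entries. By Lemma \ref{lem:range}, the medium entries contribute at most $dm(2M+A^{-1}\ln R)$.

For the small entries use the cutoff $\tau=\sqrt{t/s}$, so that their contribution is $\sum_j\sigma_j^2$. We have $\E w_j'^2=t\sigma_j^2/d$ and, since $\sigma_j\le1$,
\[
\E w_j'^4\le3\Big(\frac{t\sigma_j^2}d\Big)^2+\frac ts\cdot\frac{t\sigma_j^2}d\le\frac{4t^2\sigma_j^2}{sd}.
\]
By \eqref{eq:cond} and the inequalities of Jensen and H\"older, when $\sigma_j>0$,
\[
\E|w_j|\ge\E|w_j'|\ge\frac{(\E w_j'^2)^{3/2}}{(\E w_j'^4)^{1/2}}\ge\frac{\sqrt{st}}{2d}\,\sigma_j^2 .
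\]
Testing $w$ against the signs of its $s$ largest entries gives $\|w\|_\D\ge\sqrt s\,\|w\|_1/d$. With \eqref{eq:test} this yields
\[
\sqrt{mt}\ge\E\|w\|_\D\ge\frac{s\sqrt t}{2d^2}\sum_j\sigma_j^2 .
\]

The squares of all entries of $U$ sum to $d$. Adding the three contributions and dividing by $d$,
\[
1\le(2M+1)m+\frac{m\ln R}A+\frac{2d}s\sqrt m .
\]
If $m\le A/\ln R$, the first and last terms are $o(1)$. So in every case $m\ge(A-o(1))/\ln R$. \qed

\subsection{Proof of Corollary \ref{cor:reg}}
For an isometry $U$ into $\R^D$ let $c=\max_{x\in\D}c_\epsilon(Ux)$, where $c_\epsilon$ is computed in dimension $D$. Then
\begin{equation}\label{eq:link}
m(U,t)\le\epsilon\ \Longrightarrow\ c\le\frac{\epsilon D}t,
\qquad\text{and always}\qquad c\ge\big(m(U,t)-\epsilon\big)\frac Dt .
\end{equation}
Indeed, let $y=Ux/\|x\|$. If its $t$ largest squares sum to at most $\epsilon$, then every square above $\epsilon/t$ is among them. Conversely, any $t$ squares sum to at most $\epsilon+tc/D$.

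For (i), apply \eqref{eq:link} and Theorem \ref{thm:plateau} with $t=\lfloor d/\Lambda\rfloor$ and $\Lambda$ a large constant. For (ii), use Theorem \ref{thm:plateau} with $t=\lceil\Lambda\sqrt d\rceil$ for the lower bound, and Theorem \ref{thm:log} with $t=\lfloor\sqrt d/\Lambda\rfloor$ for the upper bound. The same choices work for $\lambda>1$, after appending zero rows to the matrix given by Theorem \ref{thm:log}.

For (iii), fix a small $\eta'\in(0,\eta)$ and put $R_\pm=\exp((A\pm\eta')/\epsilon)$. Then $R_\pm\to\infty$ and $R_\pm\le d$. For $t=\lfloor\sqrt{d/R_+}\rfloor$, Theorem \ref{thm:log} eventually gives $m^*(t)\le\epsilon$. For $t=\lceil\sqrt{d/R_-}\rceil$ it eventually gives $m^*(t)\ge(1+\eta'/A)\epsilon$. So by \eqref{eq:link},
\[
\frac{\eta'\epsilon}{2A}\sqrt{dR_-}\le c^*_\epsilon\le2\epsilon\sqrt{dR_+}.
\]
Since $\ln\epsilon=o(1/\epsilon)$ and $\eta'$ is arbitrarily small, (iii) follows.

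For (iv), note that $c_\epsilon\le c_0$, with equality for any vector in which one entry carries more than a fraction $\epsilon$ of the energy. Here $m^*(1)>\epsilon$ for large $d$, so $c_\epsilon^*=d\,m^*(1)$. Now apply Theorem \ref{thm:log} with $t=1$. \qed

\subsection{Proof of Corollary \ref{cor:rs}}
Given $x\in\D$, put $y=Ux/\|x\|$ and order the coordinates so that $y_1^2\ge\dots\ge y_d^2$. Let $I$ be the sampled index set, and define
\[
S_n=\frac dk\sum_{i\in I,\ i>n}y_i^2,\qquad\text{so that}\quad\E S_n=\sum_{i>n}y_i^2,\quad S_0=\frac dk\|Py\|^2 .
\]

(i) Let $m=m(U,t)$ and $k=\lceil d/t\rceil$. The variable $S_0-S_t$ is nonnegative with mean at most $m$. Each summand of $S_t$ is at most $(d/k)(m/t)\le m$, so $\mathrm{Var}\,S_t\le m$ by Lemma \ref{lem:bern}. Hence $\E|S_0-1|\le2m+\sqrt m$. By Theorem \ref{thm:fast} this can be made at most $\epsilon\delta$ with $t=\lfloor\sqrt d/\Lambda\rfloor$, and Markov's inequality gives the upper bound.

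Conversely, suppose $\pr\{S_0\ge1-\epsilon\}\ge1-\delta$ for every $x\in\D$. The sample meets $\{1,\dots,t\}$ with probability at most $kt/d$, and otherwise $S_t=S_0$. Thus
\[
\E S_t\ge(1-\epsilon)(1-\delta-kt/d),\qquad\text{whence}\quad m(U,t)\le\epsilon+\delta+kt/d .
\]
Theorem \ref{thm:plateau} with $t=\lceil\Lambda\sqrt d\rceil$ now gives $k=\Omega(\sqrt d)$.

(ii) Put $\mu=kt/d$ and $t_0=\lfloor t/4\rfloor$. Let $N_1$ and $N_0$ count the sampled indices that are at most $t$ and at most $t_0$ respectively. Then $\E N_1=\mu$ and $\E N_0\le\mu/4$. Apply Lemma \ref{lem:bern} to $N_0/\mu$ and $N_1/\mu$ with deviation $1/4$. Except with probability $4e^{-\mu/48}$, we get $N_0\le r\le N_1$, and in that case
\[
S_t\le\tfrac dk\|Py\|_{(r)}^2\le S_{t_0}.
\]
For $i>t_0$ we have $y_i^2\le1/i\le4/t$, so the summands of $S_t$ and $S_{t_0}$ are at most $4/\mu$. Also $\E S_t\ge1-\epsilon$ and $\E S_{t_0}\le1$. By Lemma \ref{lem:bern}, $S_t\ge1-\epsilon-\eta$ and $S_{t_0}\le1+\eta$, except with probability $4e^{-\eta^2\mu/12}$. Since $\eta\le1/2$, the total failure probability for one difference is at most $8e^{-\eta^2\mu/12}\le2\delta/N^2$. A union bound over the fewer than $N^2/2$ pairs proves (ii).

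(iii) Let $v$ be any unit vector and put $m=\|v\|_\D^2$. All its entries have square at most $m$, and those with square at most $m/d$ contribute at most $m$ in total. Since $s=d$, Lemma \ref{lem:range} applies to the others and gives
\[
1\le m\big(1+2M+A^{-1}\ln d\big).
\]
Applying this to row $i$ of $U$, we find $x^{(i)}\in\D$ with $(Ux^{(i)})_i^2\ge(A-o(1))\|x^{(i)}\|^2/\ln d$. Take as observations the positive and negative parts of $x^{(1)},\dots,x^{(d)}$. Whichever index $i$ is sampled, the squared distance between the two parts of $x^{(i)}$ is multiplied by at least $(A-o(1))\,d/(k\ln d)$. \qed

\end{document}
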